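# Minimax Regret and the Price of Reward Transfer in Parametric Bandits with Coarsened Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parametric bandits of Li et al. [2026], in which a learner picks one of $K$ tasks and one of $M$ options and sees only a categorical signal about the task's scalar parameter. They prove regret $\widetilde O(B\sqrt{KT})$ when monotone feedback statistics of every option control the reward of every option up to a factor $B$. We determine how far this guarantee can be improved.

We keep monotonicity and give each ordered pair of options its own constant. For every matrix $W\in[0,1]^{M\times M}$ of reciprocal constants with positive diagonal, the stationary minimax expected regret is $\Theta(\kappa(W)\sqrt{KT})$ when $K\ge2$ and $T/K$ exceeds an explicit threshold. Here $\kappa(W)$ is an explicit maximum over principal submatrices. In particular, suppose each option controls its own reward with constant $b$, where $1\le b\le B$. Then for $K\ge2$ and every horizon the rate is
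$$\min\Big\{T,\ b\sqrt{KT\log(1+\min\{M,B/b\})}\Big\}.$$
Thus the cross-option constant enters only through a logarithm, and this logarithm is necessary. Optimistic algorithms cannot achieve it: for $M$ and $T$ large enough, they suffer $\Omega(b^{2/3}B^{1/3}\sqrt{KT})$. Finally, without cross-option transfer and for horizons exponential in $M$, one change point forces regret $\Omega(b\sqrt{KMT})$.

## 1 Introduction

The feedback from an action usually says more about that action than about its alternatives. A decoding acknowledgement shows directly how well the chosen code performs, but may say little about a much stronger code. A quality test shows whether a part meets the chosen tolerance, but may say little about a distant tolerance. This raises a basic question: how much information must pass between actions for a shared parameter to be useful?

Li et al. [2026] introduced a model suited to this question. Each of $K$ tasks has an unknown scalar parameter, and each of $M$ options has a known reward function and a known categorical feedback law. Their main assumption is that reward differences of *any* option are at most $B$ times the differences in a monotone feedback mean of *any* option. Their algorithm `ACF-UCB` then has regret $\widetilde O(B\sqrt{KT})$. Their lower bounds settle the powers of $K$ and $T$ but not the role of $B$. That role matters, since their estimate of $B$ for code selection can be exponential in the block length.

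**Bandit formulation.** We replace $1/B$ by a matrix $W\in[0,1]^{M\times M}$. The entry $W_{aj}$ measures how strongly the feedback of option $a$ must respond when the reward of option $j$ changes. We ask for the minimax regret over all models with monotone statistics that obey $W$. When the diagonal is positive, the answer is governed by
$$\kappa(W):=\max_{\emptyset\ne U\subseteq[M]}\frac{\sqrt{\log(1+|U|)}}{\max_{a\in U}\sum_{j\in U}W_{aj}}.\tag{1}$$

**Why existing algorithms fall short.** An optimistic learner must refute the most attractive plausible parameter before it considers the next one. With weak transfer, it can be forced to refute many ordered candidates one at a time. Monotone feedback allows bisection instead, because an option that underperforms also reveals the side on which the true parameter lies.

**Our approach.** For the lower bound, we hide a small reward bump at one of $|U|$ ordered positions. The learner must locate a task's parameter before it can tell whether the bump is present, and it pays for this search on a constant fraction of the tasks. For the upper bound, we reduce each task to a short list of candidate intervals. We then run a noisy binary search that consults the most sensitive options first.

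**Contributions.** All results assume a known model with monotone statistics.

- For every $W$ with positive diagonal, we prove stationary expected regret $O(\kappa(W)\sqrt{KT})$. We prove a matching lower bound for $K\ge2$ and $T\ge KT_0(W)$ (Theorems 1 and 2, Corollary 1).
- For own-option constant $b$, cross-option constant $B\ge b\ge1$, and $K\ge2$, we obtain the minimax rate at every horizon. The factor $B$ improves to $b\sqrt{\log(1+\min\{M,B/b\})}$ and no further (Corollary 2).
- In the same class, for $M\ge2$ and large $T$, every optimistic algorithm pays a factor of order at least $\min\{b\sqrt M,\ b^{2/3}B^{1/3}\}$ (Theorem 3).
- Without cross-option transfer, and for $T\ge4^Mb^2KM$, a single change point raises the factor $\sqrt{\log(1+M)}$ to at least order $\sqrt M$ (Theorem 4).

## 2 Related Work

**Structured bandits.** The closest work is Li et al. [2026]. We use their model and their observation that monotone statistics can be pooled across options without cancellation. Global and regional bandits [Atan et al., 2015, Wang et al., 2018] share a scalar parameter too, but observe rewards and require every arm to identify the parameter. The general upper and lower bounds of Foster et al. [2021] differ by an estimation-complexity factor, so they do not resolve the logarithm in (1).

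**Nonstandard feedback.** For feedback graphs with self-loops and independence number $\alpha$, the long-horizon minimax regret is $\widetilde\Theta(\sqrt{\alpha T})$ [Mannor and Shamir, 2011, Alon et al., 2015]. Wu et al. [2015] and Kocák et al. [2016] study weighted side observations. Our matrix plays a similar role, although our learner sees one signal and no rewards. For graphs, our formula has $\log(1+\alpha)$ in place of $\alpha$. The quadratic program in our algorithm is a weighted form of that of Motzkin and Straus [1965].

**Noisy search.** We borrow the backtracking walk of Feige et al. [1994]; see also Karp and Kleinberg [2007] and Gretta and Price [2023]. Cheshire et al. [2020] use such a walk to obtain the minimax simple regret $\sqrt{\log(M)/T}$ for thresholding $M$ arms with sorted means. In our problem, regret is cumulative, rewards are neither sorted nor observed, and comparisons have unequal costs. Our tree adapts weight-balanced search [Mehlhorn, 1975] to these costs.

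**Non-stationarity and exploration principles.** Optimism can be asymptotically suboptimal in linear bandits [Lattimore and Szepesvári, 2017]. Theorem 3 is a minimax separation. It uses threshold functions, a standard example with large eluder dimension in the sense of Russo and Van Roy [2013]. Theorem 4 applies the block argument of Garivier and Moulines [2011] at many scales at once.

## 3 Problem Setting

### 3.1 Coarsened Feedback with a Transfer Matrix

Task $i\in[K]$ has an unknown parameter $\theta_i$ in a compact interval $\Theta$. In round $t$ the learner plays a pair $(I_t,J_t)\in[K]\times[M]$. It earns the unobserved mean reward $\mu(\theta_{I_t},J_t)$ and sees a signal $Y_t$. The learner knows the horizon $T$ and everything about the model except $\theta_1,\dots,\theta_K$.

**Assumption 1** (Regularity). Rewards lie in $[0,1]$. Given the past and the chosen pair $(i,j)$, the signal has law $g_j(\cdot;\theta_i)$ on a finite alphabet $\mathcal Y_j$. This law is continuous in the parameter.

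**Assumption 2** (Monotonicity and $W$-transfer). Each option $a$ has a known statistic $h_a:\mathcal Y_a\to[0,1]$ whose mean $m_a(\theta)$ is nondecreasing. For all $a,j\in[M]$ and $\theta,\theta'\in\Theta$,
$$W_{aj}\,|\mu(\theta,j)-\mu(\theta',j)|\le|m_a(\theta)-m_a(\theta')|.$$

Assumption 2 of Li et al. [2026], with $B\ge1$, is the case $W_{aj}\equiv1/B$. Nonincreasing means are covered by replacing $h_a$ with $1-h_a$.

Let $v(\theta)=\max_j\mu(\theta,j)$, $\mu^*=\max_iv(\theta_i)$, and $R_T=\sum_{t\le T}[\mu^*-\mu(\theta_{I_t},J_t)]$. The minimax regret is
$$R^*(W,K,T):=\sup_{\text{models}}\ \inf_{\text{policies}}\ \sup_{\theta_1,\dots,\theta_K}\mathbb E[R_T],$$
where the models satisfy Assumptions 1 and 2. When parameters vary with time, $R_T^{\rm dyn}$ compares with the best pair of each round.

For $1\le b\le B\le\infty$ with $b$ finite, let $W^{b,B}$ have diagonal entries $1/b$ and all other entries $1/B$. Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ hides only such constants.

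### 3.2 Examples

**Code selection.** In the application of Li et al. [2026], the reward is the code rate times the probability of successful decoding. With the failure indicator as statistic, Assumption 2 holds with $W^{1,\infty}$, whatever the block lengths.

**Tolerance tests.** Suppose a latent measurement increases stochastically with $\theta$. Option $j$ pays one if the measurement falls in its tolerance interval, and reports "low", "inside", or "high". Scoring these reports as $0,\tfrac12,1$ gives Assumption 2 with $W^{2,\infty}$. Here the rewards need not be monotone.

## 4 Algorithms

Assume that $W$ has positive diagonal. Group the options into *classes*
$$V_s=\{j:2^{-s}\le W_{jj}<2^{1-s}\},\qquad s\ge0.$$
We consider only nonempty classes and write $\bar s$ for the largest index. With $q$ ranging over distributions on $V_s$, define
$$\Lambda_s=\frac1{\min_q q^\top Wq},\qquad D_s=2^{1-s}\Lambda_s>1,\qquad \pi_s=\frac{2^{s-\bar s-1}}{3D_s^2},$$
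$$\Phi^*=\max_s4^s\big(2\log_2(1/\pi_s)+4\big),\qquad H=400\,\Phi^*.$$
For a distribution $p$ on options, put $m_p=\sum_ap_am_a$. By Lemma 1 below, every nonempty $A\subseteq V_s$ supports a *pooling distribution* $p$, meaning that
$$|\mu(\theta,j)-\mu(\theta',j)|\le\Lambda_s|m_p(\theta)-m_p(\theta')|\qquad\text{for all }j\in A,\ \theta,\theta'\in\Theta.\tag{2}$$

### 4.1 Single-Task Procedure: Trial

A trial has a target $x\in[0,1]$ and a tolerance $\varepsilon\in(0,1]$. It tries to earn about $x$ per round on one task forever, and it stops when this appears impossible.

The trial first builds a list of *items*. An item is an interval $[l,u]\subseteq\Theta$ together with an option $j$ such that $\mu(\cdot,j)\ge x-\varepsilon$ on $[l,u]$. The class of the item is the class of $j$.

**Algorithm 1: Localize$(s,x,\varepsilon)$**

1. Set $A=V_s$ and $\Delta_k=2^kD_s^2\varepsilon$. Let $k_0$ be the least $k\ge0$ with $\Delta_k\ge1$.
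2. For $k=k_0,k_0-1,\dots,0$:
   - Let $p$ be a pooling distribution on $A$. Play $n_k=\lceil3(k+1)\Lambda_s^2/\Delta_k^2\rceil$ independent draws from $p$. Let $\bar h$ be the average observed statistic.
   - Choose $\hat\theta$ minimizing $|m_p(\hat\theta)-\bar h|$. Delete from $A$ every $j$ with $\mu(\hat\theta,j)<x-\Delta_k$. If $A$ is empty, return no items.
3. Using the last $p$ and $\bar h$, cover $[\bar h-\Delta_0/\Lambda_s,\ \bar h+\Delta_0/\Lambda_s]$ by $\lceil2D_s^2\rceil$ closed intervals of length at most $\varepsilon/\Lambda_s$.
4. Take their preimages under $m_p$. Return each preimage on which some $j\in A$ attains reward at least $x$, labelled by one such $j$.

A *comparison* on an item $([l,u],j)$ of class $s$ plays $j$ repeatedly. With $\gamma=2^{-s}\varepsilon$, it tracks
$$G_n^+=\sum_{t\le n}\big(h_j(Y_t)-m_j(u)-\gamma\big),\qquad G_n^-=\sum_{t\le n}\big(m_j(l)-h_j(Y_t)-\gamma\big).$$
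It stops and answers "right" when $G^+_n\ge1/\gamma$, or "left" when $G_n^-\ge1/\gamma$. It may run forever.

Comparisons are organized by a *ranked tree* on an ordered list of items. Each node has a nonempty contiguous sublist, a rank $\ell$, and a *price* $4^\ell$. The root has the whole list and rank $0$.

- If the sublist has no item of class $\ell$, the node is *idle*. Its only child has the same sublist and rank $\ell+1$.
- Otherwise the node has a *pivot*, which is an item of class $\ell$ in the sublist. The nonempty parts to the left and right of the pivot form its children, with rank $\ell$.

The *boundary items* of a node are the at most two items of the full list adjacent to its sublist. They are pivots of ancestors, so their classes are at most $\ell$.

**Algorithm 2: Trial$(x,\varepsilon)$**

1. Run Localize on every class. Stop if there are no items.
2. Keep one item for each inclusion-maximal interval, and sort them by left endpoint. Start at the root of the ranked tree given by Lemma 4.
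3. Repeat the following step, paying the price of the current node each time. Stop before any step that would bring the total price above $64\Phi^*$.
   - Run fresh comparisons on the boundary items and the pivot, where these exist.
   - If the left boundary answers "left" or the right boundary answers "right", move to the parent.
   - Otherwise move to the child indicated by the pivot, or to the only child of an idle node. Stay if the indicated child does not exist.

### 4.2 Full Algorithm: ACF-Search

The routine Sweep$(x,\varepsilon,r,n)$ goes through the $K$ tasks $r$ times, running a fresh Trial$(x,\varepsilon)$ on each until that trial stops. The sweep ends with *pass* as soon as it has played $n$ rounds. It ends with *fail* if all $rK$ trials stop earlier.

**Algorithm 3: ACF-Search**

Let $w_k=(2/3)^k$, and let $k_*$ be the least $k\ge0$ with $w_k\le\sqrt{KH/T}$. Repeat the following epoch until $T$ rounds have been played.

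1. Set $y_0=0$.
2. For $k=0,\dots,k_*-1$:
   - Set $x_k=y_k+2w_k/3$, $\varepsilon_k=w_k/9$, $r_k=k_*-k+1$, and $N_k=\lceil8r_k^3KH/\varepsilon_k^2\rceil$.
   - Run Sweep$(x_k,\varepsilon_k,r_k,N_k)$. Set $y_{k+1}=y_k+w_k/3$ if it passes, and $y_{k+1}=y_k$ otherwise.
3. Run Sweep$(y_{k_*},w_{k_*},1,\infty)$.

## 5 Theoretical Analysis

A comparison of class $s$ loses $O(4^s/\varepsilon)$ reward relative to the target, beyond the tolerance. Localization leaves at most $3D_s^2$ items in that class, and a sampling argument gives $4^s\log(1+D_s)=O(\kappa(W)^2)$. Searching the classes separately would add these quantities. The ranked tree pays only their maximum, which is what the lower bound requires.

**Theorem 1** (Stationary regret of `ACF-Search`). *Let $W\in[0,1]^{M\times M}$ have positive diagonal. Under Assumptions 1 and 2, for all $K,T\ge1$ and every stationary instance, Algorithm 3 satisfies*
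$$\mathbb E[R_T]\le C\,\kappa(W)\sqrt{KT}.$$

Both examples in Section 3.2 therefore have regret $O(\sqrt{KT\log(1+M)})$. The proof is in Appendix A.

## 6 Lower Bounds

For nonempty $U\subseteq[M]$, define
$$L_U=\log(1+|U|),\qquad\rho_U=\max_{a\in U}\sum_{j\in U}W_{aj},\qquad\bar\rho_U=\max_{a\in[M]}\sum_{j\in U}W_{aj}.$$
In the hard instance, only options in $U$ earn reward. Thus $\rho_U$ limits the information available cheaply, and $\bar\rho_U$ limits the information that can be bought by giving up reward.

**Theorem 2** (Lower bound for every transfer matrix). *For every $W\in[0,1]^{M\times M}$, nonempty $U\subseteq[M]$, $K\ge2$, and $T\ge1$,*
$$R^*(W,K,T)\ge c\min\left\{\frac{\sqrt{KTL_U}}{\rho_U},\ \Big(\frac{KL_U}{\bar\rho_U^{\,2}}\Big)^{1/3}T^{2/3},\ \frac{T}{\max\{1,\bar\rho_U\}}\right\},$$
*with $1/0=\infty$. Binary feedback suffices.*

If some $W_{jj}=0$, taking $U=\{j\}$ gives $R^*\ge c\min\{K^{1/3}T^{2/3},T\}$. Hence, for $K\ge2$, a positive diagonal is necessary and sufficient for $R^*=O(\sqrt T)$.

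**Corollary 1** (Minimax rate). *Let $W$ have positive diagonal, let $U$ attain the maximum in (1), and put $T_0(W)=\kappa(W)^2\max\{\bar\rho_U^{\,2},(\bar\rho_U/\rho_U)^4\}$. For $K\ge2$ and $T\ge KT_0(W)$,*
$$R^*(W,K,T)\asymp\kappa(W)\sqrt{KT}.$$

**Corollary 2** (Explicit rates). *Let $K\ge2$.*

*(i) For every $T\ge1$,*
$$R^*(W^{b,B},K,T)\asymp\min\Big\{T,\ b\sqrt{KT\log(1+\min\{M,B/b\})}\Big\}.$$

*(ii) If $W=\operatorname{diag}(1/b_1,\dots,1/b_M)$ with $\infty>b_1\ge\dots\ge b_M\ge1$, then for every $T\ge1$,*
$$R^*(W,K,T)\asymp\min\Big\{T,\ \max_kb_k\sqrt{KT\log(1+k)}\Big\}.$$

*(iii) Let $1\le B<\infty$, and let $BW$ be the adjacency matrix of a directed graph with all self-loops and independence number $\alpha$. For $T\ge KT_0(W)$,*
$$R^*(W,K,T)\asymp B\sqrt{KT\log(1+\alpha)}.$$

Taking $b=B$ in part (i) gives the rate $\min\{T,B\sqrt{KT}\}$ under the assumption of Li et al. [2026] alone. Their linear dependence on $B$ is thus unavoidable in general, but it comes from options that are insensitive to their *own* rewards.

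We next show that optimism cannot attain part (i). Call a policy *optimistic* if it computes sets $\mathcal C_i(t)\subseteq\Theta$ from the past with two properties:

- For every parameter vector, with probability at least $3/4$, $\theta_i\in\mathcal C_i(t)$ for all $i$ and all $K<t\le T$.
- In every round $t>K$, the chosen pair maximizes $\sup_{\theta\in\mathcal C_i(t)}\mu(\theta,j)$.

The sets are otherwise arbitrary. `ACF-UCB` with failure probability at most $1/4$ is optimistic by Lemma 2 of Li et al. [2026].

**Theorem 3** (Lower bound for optimism). *Let $K\ge1$, $M\ge2$, $N=\min\{M-1,\lfloor(B/b)^{2/3}\rfloor\}$, and $T\ge2b^2KN$. There are a model satisfying Assumptions 1 and 2 with $W^{b,B}$ and a stationary instance on which every optimistic policy has*
$$\mathbb E[R_T]\ge\frac{b\sqrt{KNT}}{204}\ge c\min\{b\sqrt M,\ b^{2/3}B^{1/3}\}\sqrt{KT}.$$

Our last result shows that the logarithmic dependence on $M$ relies on stationarity.

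**Theorem 4** (One change point). *Let $K\ge1$, $M\ge2$, $b\ge1$, and $T\ge4^Mb^2KM$. There is a model satisfying Assumptions 1 and 2 with $W^{b,\infty}$ such that every policy has*
$$\mathbb E[R_T^{\rm dyn}]\ge c\,b\sqrt{KMT}$$
*on some parameter sequence with at most one change point in total.*

The proofs are in Appendix B.

## 7 Limitations

Our bounds concern expected regret with a known horizon, whereas Li et al. [2026] give high-probability bounds. The lower bounds are worst-case over the models obeying $W$, so a particular model, such as code selection, may be easier. For general $W$, we prove tightness only for $T\ge KT_0(W)$. We give no matching upper bounds for Theorems 3 and 4, or for matrices with a zero on the diagonal. We make no claim about computational efficiency or empirical performance.

## 8 Conclusion

For at least two stationary tasks with monotone statistics, formula (1) gives the long-horizon minimax regret for every transfer matrix with positive diagonal. Weak own-option transfer costs a linear factor, while weak cross-option transfer costs only the square root of a logarithm. Optimistic algorithms cannot obtain this improvement. Without cross-option transfer, a single change point over a long horizon restores the $\sqrt M$ dependence.

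## A Proofs for the Upper Bound

Fix $x$, $\varepsilon$, and a task with parameter $\theta$. If a procedure stops after $\sigma\le\infty$ rounds, define its *cost* as
$$\sup_{n\ge0}\ \mathbb E\sum_{t\le\sigma\wedge n}\big(x-2\varepsilon-\mu(\theta,J_t)\big).$$
Costs add under adaptive composition. Suppose subroutines run consecutively and the $k$-th has conditional cost at most $c_k$, where $c_k\ge0$ is known when it starts. Then the whole procedure has cost at most $\mathbb E\sum_kc_k$. To see this, fix $n$ and condition on the past at the start of each subroutine, when the number of remaining rounds is known.

We also use Ville's inequality: a nonnegative supermartingale started at $z$ ever reaches $y>0$ with probability at most $z/y$.

### A.1 Trial Lemmas

**Lemma 1** (Pooling). *Every nonempty $A\subseteq V_s$ supports a distribution satisfying (2). Moreover, $\Phi^*\le C\kappa(W)^2$.*

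*Proof.* Let $p$ and $q$ range over distributions on $A$. The minimax theorem gives
$$\max_p\min_{j\in A}\sum_ap_aW_{aj}=\min_q\max_pp^\top Wq\ge\min_qq^\top Wq\ge1/\Lambda_s.$$
Take a maximizing $p$. By monotonicity,
$$|m_p(\theta)-m_p(\theta')|=\sum_ap_a|m_a(\theta)-m_a(\theta')|.$$
Assumption 2 now gives (2).

For the second claim, let $q$ be a distribution on $V_s$ with $q^\top Wq=2^{1-s}/D_s$. Let $N\ge1$ be the largest integer with $N(N-1)<D_s/2$. Draw $j_1,\dots,j_N$ independently from $q$. Then
$$\mathbb E\sum_{k\ne k'}W_{j_kj_{k'}}=N(N-1)\,2^{1-s}/D_s<2^{-s}.$$
Fix a draw whose sum is below $2^{-s}$. Its options are distinct, because $W_{jj}\ge2^{-s}$ on $V_s$. They form a set of size $N$ whose principal submatrix has row sums at most $3\cdot2^{-s}$. Hence $\kappa(W)^2\ge4^s\log(1+N)/9$.

Maximality of $N$ gives $1+D_s\le1+2N(N+1)\le(1+N)^3$. Therefore
$$4^s\log(1+D_s)\le27\,\kappa(W)^2.$$
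In particular, $4^{\bar s}\le C\kappa(W)^2$. The claim follows because $\log_2(1/\pi_s)=\bar s-s+1+\log_2(3D_s^2)$ and $4^s(\bar s-s+1)\le4^{\bar s}$. □

**Lemma 2** (Localization). *Localize$(s,x,\varepsilon)$ returns at most $3D_s^2$ items and has cost at most $21\cdot4^s/\varepsilon$. If $\mu(\theta,j)\ge x$ for some $j\in V_s$, then with probability at least $31/32$ some returned interval contains $\theta$.*

*Proof.* There are at most $\lceil2D_s^2\rceil\le3D_s^2$ preimages. The nonempty ones are closed intervals, since $m_p$ is continuous and monotone. By (2), each surviving reward varies by at most $\varepsilon$ on each of them. So the outputs are items.

In phase $k$, put $e_k=\Lambda_s|\bar h-m_p(\theta)|$. Given the earlier phases, $\bar h$ averages $n_k$ independent $[0,1]$ variables of mean $m_p(\theta)$. The variance bound and Hoeffding's inequality give, conditionally,
$$\mathbb E[e_k]\le\Delta_k,\qquad\Pr(e_k>\Delta_k)\le2e^{-6(k+1)}.$$
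The value $m_p(\hat\theta)$ is the projection of $\bar h$ onto the interval $m_p(\Theta)$. Hence (2) gives $|\mu(\hat\theta,j)-\mu(\theta,j)|\le e_k$ for every active $j$.

With probability at least $31/32$, we have $e_k\le\Delta_k$ in all phases. On this event, an option with $\mu(\theta,j)\ge x$ is never deleted and $\theta$ lies in one of the preimages. That preimage is then returned.

For the cost, every survivor of phase $k+1$ has $x-\mu(\theta,j)\le\Delta_{k+1}+e_{k+1}$. So each round of phase $k$ contributes at most $\min\{1,4\Delta_k\}$ in expectation. The same bound is trivial for $k=k_0$. Since $\Delta_k<1$ for $k<k_0$, the cost is at most
$$\sum_{k\le k_0}\min\{1,4\Delta_k\}+\sum_{k\ge0}\frac{12(k+1)\Lambda_s^2}{\Delta_k}\le9+\frac{12\cdot4^s}{\varepsilon}\le\frac{21\cdot4^s}\varepsilon.\qquad\square$$

**Lemma 3** (Comparison). *A comparison on an item $([l,u],j)$ of class $s$ has cost at most $2\cdot4^s/\varepsilon$. If $\theta\le u$, it answers "right" with probability at most $e^{-8}$. If $\theta\ge l$, it answers "left" with probability at most $e^{-8}$.*

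*Proof.* If $\theta\le u$, the increments of $G^+$ have mean at most $-\gamma$ and lie in an interval of length one. By Hoeffding's lemma, $\exp(8\gamma G_n^+)$ is a supermartingale. Ville's inequality gives the error bound. The case $\theta\ge l$ is symmetric.

If $\theta\in[l,u]$, every term in the cost is negative. If $\theta>u$, then $\mu(u,j)\ge x-\varepsilon$ and $W_{jj}\ge2^{-s}$ imply
$$x-2\varepsilon-\mu(\theta,j)\le2^s\big(m_j(\theta)-m_j(u)-\gamma\big).$$
By optional stopping, the cost is at most
$$\sup_n2^s\,\mathbb E[G^+_{\sigma\wedge n}]\le2^s(1/\gamma+1)\le2\cdot4^s/\varepsilon.$$
For $\theta<l$, use $G^-$. □

**Lemma 4** (Ranked tree). *Suppose a nonempty ordered list has at most $3D_s^2$ items of each class $s$. It has a ranked tree in which, for every item, the path from the root to the node with that pivot has total price at most $\Phi^*$.*

*Proof.* Give each item of class $s$ the weight $\pi_s$. The total weight is at most one.

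Choose pivots in *blocks* of at most two nodes. At the start of a block of rank $\ell$, take a weighted median of the current sublist. Use as pivots the last class-$\ell$ item at or before the median, and then the first class-$\ell$ item after it. Omit either if it does not exist. Every sublist left by the block either has at most half the weight or contains no item of class $\ell$. Start a new block at the next non-idle node.

Fix an item of class $s$. All ranks on its path are at most $s$. At most $\log_2(1/\pi_s)$ blocks on the path halve the weight, since the item stays in the sublist. Apart from these, each rank contributes at most one block and one idle node. The total price is therefore at most
$$2\cdot4^s\log_2(1/\pi_s)+3\sum_{\ell\le s}4^\ell\le\Phi^*.\qquad\square$$

**Lemma 5** (Trial). *Trial$(x,\varepsilon)$ has cost at most $H/\varepsilon$ for every $\theta$. If $v(\theta)\ge x$, the probability that it ever stops is at most $1/8$.*

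*Proof.* **Cost.** Localization costs at most $28\cdot4^{\bar s}/\varepsilon\le7\Phi^*/\varepsilon$. By Lemma 3, a step of price $4^\ell$ costs at most $6\cdot4^\ell/\varepsilon$. The price cap bounds the total by $(7+384)\Phi^*/\varepsilon\le H/\varepsilon$.

**Direction of the walk.** Suppose $v(\theta)\ge x$. By Lemma 2, with probability at least $31/32$ some retained item contains $\theta$. Condition on such a list, and let $\nu^*$ be a node whose pivot contains $\theta$.

No retained interval contains another, so both endpoints increase along the list. Consequently, if $\theta$ is strictly to one side of an item's interval, the pivot of $\nu^*$ is on the same side of that item in the list.

Call a node *terminal* if its pivot or one of its boundary items contains $\theta$. At a nonterminal node, correct answers move the walk one edge toward $\nu^*$. Indeed, they lead to the appropriate child if the sublist includes the pivot of $\nu^*$, and to the parent otherwise.

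**Potential.** Ignore the price cap. Freeze the walk when it reaches a terminal node or when a comparison runs forever. Let $\Phi_k$ be the total price of the nodes on the path from the position after $k$ steps to $\nu^*$, endpoints included. Set $\Phi_k=0$ after a comparison that runs forever. Let $P_k$ be the price paid in the first $k$ steps.

Consider a nonterminal node of rank $\ell$. With probability at least $1-3e^{-8}$, no wrong answer is returned, and then $\Phi$ decreases by at least $4^\ell$. Otherwise it increases by at most $4^{\ell+1}$, because adjacent ranks differ by at most one. Its expected change is thus at most $-4^\ell/2$.

It follows that $\Phi_k+P_k/2$ is a nonnegative supermartingale. It starts at or below $\Phi^*$ by Lemma 4. So with probability at least $31/32$, it stays below $32\Phi^*$.

On this event the walk freezes, since every step has price at least one. The next step always has price at most $\Phi_k$, and $P_k+\Phi_k<64\Phi^*$. Hence the cap does not intervene before a comparison runs forever or a step at a terminal node begins.

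At a terminal node, the comparison on an item containing $\theta$ ends with probability at most $2e^{-8}$. The total stopping probability is at most $1/32+1/32+2e^{-8}<1/8$. □

### A.2 Proof of Theorem 1

We show that $\mathbb E[R_T]\le C\sqrt{KHT}$, which suffices by Lemma 1. This is trivial for $T\le KH$. Otherwise $\omega:=w_{k_*}\asymp\sqrt{KH/T}$. Write $\mu_t=\mu(\theta_{I_t},J_t)$.

**Sweeps.** Given the past, Sweep$(x,\varepsilon,r,n)$ has three properties.

(a) $\mathbb E\sum_t(x-2\varepsilon-\mu_t)\le rKH/\varepsilon$, even if the horizon truncates the sweep.

(b) If $x\le\mu^*$, it fails with probability at most $8^{-r}$.

(c) If $x\ge\mu^*+3\varepsilon$, it passes with probability at most $rKH/(\varepsilon^2n)$.

Properties (a) and (b) follow from Lemma 5. For (c), every summand in (a) is at least $\varepsilon$, and a pass has $n$ summands.

**Number of epochs.** If $y_{k_*}>\mu^*$, some phase $k$ passed with $x_k-3\varepsilon_k=y_{k+1}>\mu^*$. By (c), this has probability at most $\sum_{r\ge2}1/(8r^2)<1/8$. If instead $y_{k_*}\le\mu^*$, the last sweep fails with probability at most $1/8$. Each epoch is therefore followed by another with conditional probability at most $1/4$. The expected number of epochs is at most $4/3$.

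**Regret in one epoch.** Define
$$Z=\sum_{k<k_*}w_k\,\mathbb 1\{\text{phase }k\text{ fails and }x_k\le\mu^*\}.$$
By (b), $\mathbb E[Z]\le\omega\sum_{r\ge2}(3/2)^{r-1}8^{-r}\le\omega$.

The intervals $[y_k,y_k+w_k]$ are nested, and the first contains $\mu^*$. Suppose their upper endpoint first drops below $\mu^*$ in phase $k'$. That phase failed with $x_{k'}<\mu^*$, and all later upper endpoints are within $w_{k'}$ of $\mu^*$. Thus $\mu^*\le y_k+w_k+Z$ throughout the epoch.

Within a sweep, write
$$\mu^*-\mu_t=(\mu^*-x+2\varepsilon)+(x-2\varepsilon-\mu_t).$$
The first term is at most $Z+w_k$ in phase $k$, and at most $Z+3\omega$ in the last sweep. By (a), the expected regret of the epoch is at most
$$4\omega T+\sum_{k<k_*}\Big(N_kw_k+\frac{r_kKH}{\varepsilon_k}\Big)+\frac{KH}\omega\le4\omega T+\frac{CKH}{\omega}\sum_{r\ge1}r^3(2/3)^{r-1}.$$
This is $O(\sqrt{KHT})$, conditionally on the history at the start of the epoch. Summing over epochs proves the theorem. □

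## B Lower Bound Proofs

All constructions use $Y\sim\mathrm{Bernoulli}(m_a(\theta))$ and $h_a(y)=y$, with means in $[1/2,3/4]$. On this range,
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2.\tag{3}$$
We use the chain rule for histories stopped at a bounded stopping time: their divergence is the expected sum of the per-round divergences up to that time. Write $\phi(z)=\min\{1,\max\{0,z\}\}$.

### B.1 Proof of Theorem 2

**The model.** Relabel $U$ as $[N]$, and drop the subscript $U$ from $L,\rho,\bar\rho$. Put $d_a=\sum_{j\in U}W_{aj}$. Set $\xi=1/432$, $\eta=1/24000$, $c_0=\eta/48$, and
$$\varepsilon=\min\left\{\frac1\rho\sqrt{\frac{c_0KL}T},\ \Big(\frac{c_0KL}{\bar\rho^2T}\Big)^{1/3},\ \frac1{8\max\{1,\bar\rho\}}\right\}.$$
Let $\Theta=[0,2N]$. Options outside $U$ have reward zero. For $j\in U$ and $a\in[M]$, set
$$\mu(\theta,j)=\tfrac12+\varepsilon\big(1-|\theta-2j+1|\big)_+,\qquad m_a(\theta)=\tfrac12+2\varepsilon\sum_{j\in U}W_{aj}\,\phi\Big(\frac{\theta-2j+2}2\Big).$$

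**Checking the assumptions.** The reward of $j\in U$ varies only on $[2j-2,2j]$, with slope $\pm\varepsilon$. On that interval $m_a$ has slope $\varepsilon W_{aj}$, and it is nondecreasing everywhere. Integration gives Assumption 2. Also $m_a\le1/2+2\varepsilon d_a\le3/4$.

**Hard instances.** Draw $i\in[K]$ and $z\in[N]^K$ uniformly and independently. Set $\theta_k=2z_k$ for $k\ne i$. Define three joint laws of $(i,z,\text{history})$ by
$$\mathbb P^+:\ \theta_i=2z_i-1,\qquad\mathbb P^0:\ \theta_i=2z_i,\qquad\mathbb Q:\ \theta_i=0.$$
Under $\mathbb P^+$, the pair $(i,z_i)$ earns $1/2+\varepsilon$, and every other pair with option in $U$ earns $1/2$. We show that $\mathbb E^+[R_T]\ge\varepsilon T/18$, which proves the theorem. It suffices to treat deterministic policies.

Modify the policy as follows. When it is about to exceed $\varepsilon T$ plays outside $U$, it switches permanently to a fixed pair with option in $U$. On such a path the original policy has regret at least $\varepsilon T/2$, and the remaining rounds of the modified policy cost at most $\varepsilon T$. So the modification at most triples the regret under $\mathbb P^+$. It remains to prove the bound $\varepsilon T/6$ for the modified policy.

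**Information budgets.** Define
$$X(t)=\varepsilon^2\sum_{t'\le t:\,I_{t'}=i}d_{J_{t'}}^2,\qquad X_j(t)=\varepsilon^2\sum_{t'\le t:\,I_{t'}=i}W_{J_{t'}j}^2\quad(j\in U).$$
These processes are nondecreasing and predictable, and $\sum_jX_j(t)\le X(t)$. Let $\tau$ be the largest $t\le T$ with $X(t)\le\eta L$. By predictability, $\tau$ is a stopping time.

Under $\mathbb P^0$, the index $i$ is independent of the history. Hence
$$\mathbb E^0[X(T)]\le\frac{\varepsilon^2(\rho^2T+\bar\rho^2\varepsilon T)}K\le2c_0L.$$
Markov's inequality gives $\mathbb P^0(\tau<T)\le1/24$.

**The learner rarely locates $z_i$.** Let $E=\{X_{z_i}(\tau)>\xi\}$. We claim that $\mathbb P^0(E)\le1/24$. If $\eta L\le\xi$, then $E$ is empty, so assume $\eta L>\xi$.

At most $\eta L/\xi\le L$ indices $j$ have $X_j(\tau)>\xi$. Under $\mathbb Q$, the position $z_i$ is uniform given $i$ and the history. Thus
$$\mathbb Q(E)\le L/N\le e^{-L/2},$$
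where the last step uses $N=e^L-1$ and $L\le2\sinh(L/2)$.

The feedback means under $\mathbb P^0$ and $\mathbb Q$ differ only on task $i$, by at most $2\varepsilon d_a$ for option $a$. By (3), the divergence between the laws stopped at $\tau$ is at most $24\eta L$. Data processing and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give
$$\mathbb P^0(E)\le48\eta+\frac{2\log2}L\le48\eta+\frac{2\eta}\xi=912\eta<\frac1{24}.$$

**The bump goes unnoticed.** Let $\tau'$ be the largest $t\le\tau$ with $X_{z_i}(t)\le\xi$. This is also a stopping time, and the two preceding bounds give $\mathbb P^0(\tau'<T)\le1/12$.

The feedback means under $\mathbb P^0$ and $\mathbb P^+$ differ only on task $i$, by $\varepsilon W_{az_i}$ for option $a$. The laws stopped at $\tau'$ therefore have divergence at most $6\xi$. By Pinsker's inequality, their total variation distance is at most $\sqrt{3\xi}=1/12$.

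Let $F$ be the event that $\tau'=T$ and task $i$ is played at most $T/2$ times. It is determined by $(i,z)$ and the stopped history. At most one task is played more than $T/2$ times, so
$$\mathbb P^0(F)\ge1-\frac1{12}-\frac1K\ge\frac5{12}.$$
Hence $\mathbb P^+(F)\ge1/3$. On $F$ the regret is at least $\varepsilon T/2$, so $\mathbb E^+[R_T]\ge\varepsilon T/6$. □

### B.2 Proofs of Corollaries 1 and 2

For $T\ge KT_0(W)$, the first term in Theorem 2 is the smallest of the three. Together with Theorem 1, this proves Corollary 1.

**Part (i).** A set $U$ of size $N$ has $\rho_U=\bar\rho_U=1/b+(N-1)/B$. If $N\le B/b$, use $\rho_U\ge1/b$. If $N>B/b$, use $\rho_U\ge N/B$ and the fact that $\log(1+y)/y^2$ decreases. In both cases,
$$\sqrt{L_U}/\rho_U\le b\sqrt{\log(1+\min\{M,B/b\})}.$$
Theorem 1 and the trivial bound $R_T\le T$ give the upper bound.

For the lower bound, take $N=\min\{M,\lfloor B/b\rfloor\}$. Then $\rho_U\le2/b\le2$ and $L_U\ge\frac12\log(1+\min\{M,B/b\})$. Since $\bar\rho_U=\rho_U$, the second term in Theorem 2 is a weighted geometric mean of the first term and $T$. The claim follows.

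**Part (ii).** Among sets of size $k$, the smallest value of $\rho_U$ is $1/b_k$, attained by $U=[k]$. For this set $\bar\rho_U=\rho_U\le1$. Conclude as in part (i).

**Part (iii).** A largest independent set gives $\kappa(W)\ge B\sqrt{\log(1+\alpha)}$. Conversely, suppose $\rho_U=d/B$, where $d\ge1$. The underlying undirected graph on $U$, without loops, has average degree at most $2(d-1)$. Turán's theorem says that an $n$-vertex graph of average degree $\bar d$ has an independent set of size at least $n/(\bar d+1)$. So $|U|\le2d\alpha$, and $L_U\le2d\log(1+\alpha)$. Hence $\kappa(W)\le B\sqrt{2\log(1+\alpha)}$. Apply Corollary 1. □

### B.3 Proof of Theorem 3

**The model.** Let $\Theta=[0,N]$ and $\varepsilon=\frac b{51}\sqrt{KN/T}\le1/51$. Define
$$\mu(\theta,a)=\begin{cases}\varepsilon\big(a/N+3\phi(\theta-a+1)\big),&a\le N,\\2\varepsilon,&a>N,\end{cases}$$
$$m_a(\theta)=\frac12+3\varepsilon\Big(\frac\theta B+\frac{\mathbb 1\{a\le N\}\,\phi(\theta-a+1)}b\Big).$$
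Every reward is $3\varepsilon$-Lipschitz, so the term $\theta/B$ gives cross-option transfer. The other term gives own-option transfer. Since $N\le B/b$, we have $m_a\le1/2+6\varepsilon\le3/4$.

Let $\mathbb P_0$ be the instance with all parameters zero. Under $\mathbb P_0$, every option $a\le N$ has regret at least $\varepsilon$. For $i\in[K]$ and $j\in[N]$, let $\mathbb P_{ij}$ differ only in having $\theta_i=j$.

**What optimism forces.** Let $\tau_{ij}$ be the first round $t>K$ with $j\notin\mathcal C_i(t)$, or $T+1$ if there is none. For $K<t<\tau_{ij}$, the largest optimistic value is at least $\mu(j,j)=\varepsilon(3+j/N)$. Only options in $\{j,\dots,N\}$ can reach this value. So only they are played in these rounds, on any task.

**Change of measure.** On task $i$, the two feedback means of option $a$ differ by $3\varepsilon(j/B+\mathbb 1\{a\le j\}/b)$. Let $n_i$ count the plays of task $i$, let $n_{ij}$ count the plays of $(i,j)$, and let $n_i'$ count the plays of task $i$ in the first $K$ rounds. By (3), the divergence from $\mathbb P_0$ to $\mathbb P_{ij}$ of the history before round $\tau_{ij}$ is at most
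$$108\,\varepsilon^2\,\mathbb E_0\Big[\frac{N^2n_i}{B^2}+\frac{n_{ij}+n_i'}{b^2}\Big].$$
Average over $(i,j)$. Since $N^3\le B^2/b^2$ and $T\ge KN$, the average is at most
$$108\,\varepsilon^2\Big(\frac{N^2T}{KB^2}+\frac T{KNb^2}+\frac1{b^2}\Big)\le\frac{324\,\varepsilon^2T}{KNb^2}<\frac18.$$
Fix a pair whose divergence is below $1/8$. Validity of the confidence sets gives $\mathbb P_{ij}(\tau_{ij}\le T)\le1/4$. Pinsker's inequality then gives $\mathbb P_0(\tau_{ij}\le T)\le1/2$. Therefore
$$\mathbb E_0[R_T]\ge\tfrac12\,\varepsilon(T-K)\ge\frac{\varepsilon T}4=\frac{b\sqrt{KNT}}{204}.\qquad\square$$

### B.4 Proof of Theorem 4

**The model.** Put $N=M-1$. Let $T'\ge T/2$ be the largest multiple of $2^N$ not exceeding $T$. We count only the first $T'$ rounds. Set $\varepsilon=b\sqrt{KN/(48T')}$ and $\Delta_a=2^a\varepsilon$. The condition on $T$ gives $\Delta_N\le1/8$.

On $\Theta=[0,N]$, define for $a\le N$
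$$\mu(\theta,a)=\tfrac12+\Delta_a\big(2\phi(\theta-a+1)-1\big),\qquad m_a(\theta)=\tfrac12+\frac{2\Delta_a}b\,\phi(\theta-a+1).$$
Let $\mu(\cdot,M)=m_M=1/2$. Both assumptions hold with $W^{b,\infty}$.

In the base instance all parameters stay at zero. Its expected regret is $R_0=\sum_{a\le N}\Delta_a\mathbb E_0[n_a]$, where $n_a$ counts the plays of option $a$. We show that some instance has regret at least $\varepsilon T'/8$, which proves the theorem. So assume $R_0<\varepsilon T'/8$.

**Hard instances.** Draw $i\in[K]$ and $j\in[N]$ uniformly. Split the rounds into $2^j$ equal blocks and draw one uniformly. At the start of that block, change $\theta_i$ permanently to $j$.

Within the block, every pair other than $(i,j)$ has regret at least $\Delta_j/2$. Let $f$ be the fraction of the block spent on $(i,j)$. Since the block has length $2^{-j}T'$, the regret is at least $(1-f)\varepsilon T'/2$. Under the base instance, the mean of $f$, averaged over the draws, is at most $R_0/(2\varepsilon T')\le1/16$.

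**Change of measure.** Compare the base and changed instances up to the end of the block. By (3), the divergence averaged over the draws is at most
$$\frac{24}{b^2KN}\sum_{j\le N}2^{-j}\sum_{a\le j}\Delta_a^2\,\mathbb E_0[n_a]\le\frac{48\,\varepsilon R_0}{b^2KN}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the averaged mean of $f$ under the changed instances is at most $1/16+1/4$. One of these instances therefore has expected regret at least $11\varepsilon T'/32\ge\varepsilon T'/8$. □
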